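# Decentralized Real-Time Iterations Can Need Logarithmically Many Inner Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article shows that the decentralized Real-Time Iteration (RTI) scheme of Stomberg, Engelmann, Diehl, and Faulwasser can fail on large networks, even if all regularity constants are independent of the number $S$ of subsystems. The scheme nests the Alternating Direction Method of Multipliers (ADMM) inside Sequential Quadratic Programming (SQP). On graphs of bounded degree and logarithmic radius, such as binary trees, we construct control problems with linear dynamics and one non-convex cost term. Their centralized RTI converges from a maximum-norm ball of initial states whose radius does not depend on $S$. For a fixed penalty parameter $\rho\ge1$, ADMM contracts by a size-independent factor $a_w$. Nevertheless, for a fixed sampling interval and large $S$, the decentralized scheme needs more than $(1/2-\varepsilon)\ln S/\ln(1/a_w)$ ADMM iterations *per SQP step* to converge from any fixed ball. Here, $\varepsilon>0$ is an arbitrary parameter of the construction. The bound holds under exact initialization and for any number of SQP steps per sample. For these problems and small balls, we prove a matching upper bound with constant $1/2$.

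## I. Introduction

Large interconnected systems call for controllers whose effort per subsystem stays bounded as the network grows. In distributed Nonlinear Model Predictive Control (NMPC), this effort is largely set by the number of optimizer iterations per sample. RTI schemes fix this number in advance and let the optimizer converge together with the plant [2].

Stomberg et al. [1] obtain a decentralized RTI (dRTI) scheme from a bi-level method called dSQP [3]. It takes $k_{\max}$ outer SQP steps per sample and $l_{\max}$ inner ADMM iterations per SQP step. They prove local exponential stability if $l_{\max}$ is large enough and the sampling interval $\delta$ is small enough. Sufficient iteration numbers are also known for other distributed schemes [5]–[7].

The region of attraction in [1] is described by a sublevel set of the value function and a Euclidean ball. It thus limits the *total* deviation in the network. If all $S$ subsystems are disturbed, a fixed Euclidean ball admits a deviation of order $S^{-1/2}$ in each. One would prefer a fixed tolerance per subsystem, and there are two reasons to expect one. First, the iteration numbers observed for dRTI on grid networks do not grow with $S$ [4]. Second, sensitivities of regular graph-structured programs decay exponentially with distance [8]. However, the truncated controllers derived from such decay in [9] require graphs of subexponential growth, which excludes regular trees.

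We show that the desired improvement of [1] is false in general, and we determine its price in our example. The article makes two contributions. First, for every bounded-degree graph, we construct a problem on which convergence from all states with $\|x(0)\|_\infty\le r$ requires

$$
\delta\, r\, a_0^{\,l_{\max}}\le \bar c\,\frac{e^{\varepsilon n}}{\sqrt m}.
$$

Here, $m$ is the number of subsystems at distance $n$ from a chosen root. The constants $\bar c$ and $a_0\in(0,1)$ depend only on $\varepsilon$, the degree bound, and the ADMM penalty parameter. In particular, $k_{\max}$ does not appear. Second, we prove a converse for the same problems. On graphs of logarithmic radius and for $\rho\ge1$, the two results locate the threshold for $l_{\max}$, including its leading constant, up to an arbitrarily small loss.

The failure is caused by the optimizer: in our example, every component of the optimal solution depends only on nearby states. On its way to this solution, ADMM focuses many small changes onto one subsystem. If SQP relinearizes during this transient, then it enters the wrong well of the cost and never leaves it. To our knowledge, no such lower bound in terms of network size was previously available.

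Some ingredients have precedents. The gap between Euclidean and maximum-norm estimates is central to string stability and scalable stability [10], [11]. Non-global stationary points are known to obstruct receding-horizon stabilization [12]. Our overshoot estimate uses geometrically weighted averages of the iterates. For gradient methods, such averages were related to regularized problems in [13], [14].

Section II recalls the scheme and states the question. Section III gives the construction. Section IV analyzes the outer and inner iterations, and Section V proves the closed-loop results.

*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the maximum norm or its induced norm. Closed-loop signals are written as $x(t)$ and predictions as $x[\tau]$. The symbol $L$ denotes positive constants which depend only on the parameters $\varepsilon$ and $\Delta$ of Section III and which may change from line to line.

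## II. Problem Statement

As in [1], the subsystems $i=1,\dots,S$ solve an Optimal Control Problem (OCP)

$$
\begin{aligned}
V(x)\doteq\min\ &\sum_i\Big(\sum_{\tau=0}^{N-1}\ell_i\big(x_i[\tau],u_i[\tau],x_{\mathcal N_i}[\tau]\big)+V_{\mathrm f,i}(x_i[N])\Big)\\
\text{s.t. }\ &x_i[\tau+1]=f_i\big(x_i[\tau],u_i[\tau],x_{\mathcal N_i}[\tau]\big),\quad x_i[0]=x_i,\quad x_i[\tau]\in\mathbb X_i ,
\end{aligned}\tag{1}
$$

where $\mathcal N_i$ contains the in-neighbors of $i$. Each subsystem holds copies of the neighboring states that it uses. The vector $z$ collects all predictions and copies, and the constraint $Ez=0$ equates each copy with its original. We denote the globally optimal primal-dual solution by $\bar p(x)$ and the orthogonal projector onto $\ker E$ by $M$.

An outer iteration of dSQP forms a quadratic model $f^{\mathrm{QP}}$ of the objective at the current $z$. It also linearizes the subsystem constraints, which gives a polyhedron $\mathbb Z$. It then executes $l_{\max}\ge1$ ADMM iterations with penalty parameter $\rho>0$,

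$$
\begin{aligned}
y^{j}&=\arg\min_{y\in\mathbb Z}\ f^{\mathrm{QP}}(y)+y^\top\gamma^{j-1}+\tfrac\rho2\|y-z^{j-1}\|^2,\\
z^j&=My^j,\qquad \gamma^j=\gamma^{j-1}+\rho(I-M)y^j .
\end{aligned}\tag{2}
$$

The dual variable has the form $\gamma=E^\top\lambda$, where $\lambda$ is the multiplier of $Ez=0$.

At each time $t\ge1$, the dRTI scheme measures $x(t)$, takes $k_{\max}\ge1$ outer iterations starting from the last iterate, and applies the resulting $u[0]$ for a duration $\delta$. At $t=0$, we grant it the exact solution $\bar p(x(0))$. We number the inner iterations $j=1,2,\dots$ consecutively over the entire run. Thus, the model is rebuilt after every multiple of $l_{\max}$.

**Definition 1 (Recovery).** The scheme *recovers from radius $r$* if, for every $\|x(0)\|_\infty\le r$, the closed loop started at $(x(0),\bar p(x(0)))$ is defined for all $t$ and satisfies $x(t)\to0$. □

The stability theorem [1, Thm. 2] places the following requirements on the problem [1, Ass. 1, 2, 4–6].

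**Assumption 1 (Regular stabilizing OCP).** The problem functions are three times continuously differentiable, and the continuous-time dynamics are Lipschitz and vanish at the origin. On a sublevel set of $V$, a neighborhood of which is feasible:

1. $V$ has quadratic upper and lower bounds, $\sqrt V$ is Lipschitz, and $V$ decreases by at least $\delta a_3\|x\|^2$ per sample under the optimal feedback, where $a_3>0$.
2. The map $\bar p$ is Lipschitz, also on a neighborhood of the set, and $\bar p(0)=0$.
3. At $\bar p(x)$, strict complementarity holds, the active constraint gradients are linearly independent, and each subsystem Hessian is positive definite on the null space of that subsystem's equality constraints. □

Suppose that these properties hold with size-independent constants and that centralized RTI recovers from a fixed radius. We ask whether dRTI does so with bounded $l_{\max}$.

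## III. A Uniformly Regular Network

Fix $\varepsilon\in(0,1]$ and an integer $\Delta\ge2$, and set $g\doteq10/\varepsilon$. Let $\mathcal G$ be a graph on $S$ vertices with degrees at most $\Delta$. Choose a root $o$ and an integer $n\ge1$ such that $m\ge1$ vertices have distance $n$ from $o$. Define

$$
\Gamma\doteq\sqrt m\,e^{-\varepsilon n}.
$$

Take a shortest-path tree rooted at $o$ and keep only these $m$ vertices and their ancestors. The *level* of a tree vertex is its distance from $o$. Let $\omega_i>0$ be the square root of the number of level-$n$ vertices in the subtree of $i$. Set $W_{ij}\doteq\omega_j/\omega_i$ if $j$ is a child of $i$, and $W_{ij}\doteq0$ otherwise. The nonzero rows of $W$ are orthonormal, so $\|W\|\le1$.

Each subsystem has three scalar states, and the root has an additional state $q$ and the only input $u$:

$$
s^+=\tfrac12s,\qquad v^+=\tfrac12v+gWs,\qquad b^+=\tfrac12b+g(v-Wv),\qquad q^+=\tfrac12q+2u. \tag{3}
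$$

We write $\zeta\doteq(s,v,b)$ and $x\doteq(\zeta,q)$. The only inequality constraints are

$$
q\ge-1,\qquad q\ge v_o-1. \tag{4}
$$

The horizon is $N=2$ and the costs are

$$
\ell_i=\tfrac12\Big(s_i^2+v_i^2+b_i^2+\sum_{j\text{ child of }i}(s_j^2+v_j^2)\Big),\qquad
V_{\mathrm f,i}=\tfrac P2\big(\Lambda^4s_i^2+\Lambda^2v_i^2+b_i^2\big),
$$

where $\Lambda\doteq40g$. At the root, we add $\sigma(q^2/2+u^2/2+\varphi(q))$ to the stage cost and $\sigma q^2/2$ to the terminal cost. Here, $\varphi$ is a smooth function with

$$
\varphi=0\text{ on }(-\infty,8],\qquad \varphi'=-13\text{ on }[9,\infty),\qquad -26\le\varphi''\le0 .
$$

The weight $P\ge1$ is fixed in the Appendix and the weight $\sigma\in(0,1/26]$ in Lemma 3. Both depend only on $\varepsilon$ and $\Delta$. The stage cost is positive definite because, for $q\ge8$,

$$
\tfrac12q^2+\varphi(q)\ge\tfrac12q^2-13(q-8)\ge\max\{\tfrac{39}2,\tfrac3{32}q^2\}. \tag{5}
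$$

Write $\zeta^+=A\zeta$ with $A=(I+A_1)/2$, and note that $A_1^3=0$. The model (3) is the exact discretization, over a unit interval, of the plant

$$
\dot\zeta=A_{\mathrm c}\zeta\doteq\big(A_1-\tfrac12A_1^2-(\ln2)I\big)\zeta,\qquad \dot q=(\ln2)(4u-q).
$$

We keep the OCP fixed and sample this plant at any $\delta\in(0,1]$. The case $\delta=1$ is the setting of [1, Thm. 2], in which the sampling and shooting intervals agree. Applying $u[0]=(q[1]-q(t)/2)/2$ gives

$$
q(t+1)=(1-\theta)q(t)+\theta\,q[1],\qquad \theta\doteq2(1-2^{-\delta})\in[\delta,\min\{1,2\delta\}]. \tag{6}
$$

Each parent holds copies of $s_j[\tau]$ and $v_j[\tau]$ for its children $j$ and $\tau=0,1$, so every coupled variable has exactly one copy. Split $z=(z_{\mathrm N},z_{\mathrm R})$, where $z_{\mathrm R}\doteq(q[0],q[1],q[2],u[0],u[1])$. The objective becomes

$$
\tfrac12z_{\mathrm N}^\top Hz_{\mathrm N}+\sigma\big(\tfrac12\|z_{\mathrm R}\|^2+\varphi(q[0])+\varphi(q[1])\big).
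$$

The matrix $H\succeq I$ is diagonal, with unit entries except at the terminal states. We write the subsystem equalities for $z_{\mathrm N}$ as $Cz_{\mathrm N}=G\zeta$. Since $z_{\mathrm R}$ is not copied, $y_{\mathrm R}^j=z^j_{\mathrm R}$, and we regard $E$, $M$, and $\gamma$ as belonging to $z_{\mathrm N}$ only.

Order the components of $z_{\mathrm N}$ as states at stage 0, copies at stage 0, states at stage 1, copies at stage 1, and states at stage 2. Each is determined from earlier ones by exactly one equality. Up to the order and signs of its rows, the Jacobian $J\doteq\left[\begin{smallmatrix}C\\E\end{smallmatrix}\right]$ therefore equals $I-J_1$, where $J_1^5=0$ and the absolute row and column sums of $J_1$ are at most $L$. Hence,

$$
\|J^{-1}\|,\ \|J^{-1}\|_\infty,\ \|J^{-\top}\|_\infty\le L . \tag{7}
$$

**Lemma 1 (Uniform regularity).** There exist $0<r_1\le r_0\le1/4$, depending only on $\varepsilon$ and $\Delta$, such that the following holds with $\mathbb B\doteq\{x:\|x\|_\infty\le r_0\}$ for all $\delta\in(0,1]$.

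1. On $\mathbb B$, the global minimizer is unique, no inequality is active, and Assumption 1.3 holds. The map $\bar p$ is linear with norm at most $L$ in both norms. Each of its components depends only on states within a fixed graph distance.
2. Assumption 1 holds with constants that depend only on $\varepsilon$ and $\Delta$.
3. If $\|\zeta(0)\|_\infty\le r\le r_1$, then $\|\zeta(t)\|_\infty\le r\,r_0/r_1$ for all $t$, and $\zeta(t)\to0$. Centralized RTI, which solves one SQP subproblem exactly per sample, recovers from radius $r_1$. □

The proof is given in the Appendix.

## IV. Decentralized Sequential Quadratic Programming

### A. Outer Iterations

All constraints are affine and $q[0]$ is fixed by the measurement. The only relevant effect of an outer iteration is thus to rebuild the model of $\varphi(q[1])$. Let $\hat q$ be the value of $q[1]$ at which this was last done. The slope of the model at iterate $j$ is

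$$
\psi^j\doteq\varphi'(\hat q)+\hat h\,(q^j[1]-\hat q).
$$

We allow any rule that selects $\hat h\in[\varphi''(\hat q),0]$. This covers the exact Hessian as well as convexified Hessians.

The subproblem in (2) is feasible whenever the measured state satisfies (4). It is strictly convex on its feasible set if $\rho>25\sigma$, and hence if $\rho\ge1$. It is also strictly convex for every $\rho$ if $\hat h=0$. In the remaining cases, we allow $y^j$ to be any Karush–Kuhn–Tucker (KKT) point.

The multipliers of (4) at stage 0 can be absorbed into those of the initial condition. For $\tau=1,2$, let $\mu_\tau^j\ge0$ be the sum of the two multipliers of (4) at stage $\tau$. Stationarity with respect to $y_{\mathrm N}$, combined with the dual update, reads

$$
Hy_{\mathrm N}^j+\gamma^j+\rho(z_{\mathrm N}^j-z_{\mathrm N}^{j-1})+C^\top\nu^j+\pi^j=0. \tag{8}
$$

The vector $\pi^j$ contains the multipliers acting on $v_o[1]$ and $v_o[2]$, so $\|\pi^j\|\le\mu_1^j+\mu_2^j$.

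The root block is governed by the scalar

$$
\xi\doteq q[1]-\tfrac5{52}q[0].
$$

Indeed, the vector $w\doteq(0,1,\frac1{10},\frac12,-\frac15)$ is tangent to the equality constraints on $z_{\mathrm R}$, and $w^\top z_{\mathrm R}=\frac{13}{10}\xi$ whenever $z_{\mathrm R}$ obeys the dynamics of $q$. In particular, $\xi=0$ at $\bar p(x)$ for $x\in\mathbb B$. Stationarity of the subproblem along $w$ gives

$$
(\sigma+\rho)\xi^j-\rho\xi^{j-1}=\tfrac{10}{13}\big(\mu_1^j+\tfrac1{10}\mu_2^j-\sigma\psi^j\big), \tag{9}
$$

and consequently

$$
\|\pi^j\|\le13\big(\sigma\xi^j+\rho(\xi^j-\xi^{j-1})\big)+10\sigma\psi^j. \tag{10}
$$

Define $a_0\doteq\rho/(\rho+\sigma)$.

**Lemma 2 (Memory and trapping).** Along every run:

1. $\psi^j\le260$ and $\xi^j+200\ge a_0(\xi^{j-1}+200)$ for all $j\ge1$.
2. If $\xi^{j}\ge10$ for some multiple $j$ of $l_{\max}$, then $q^{j'}[1]\ge9$ for all $j'\ge j$. □

*Proof.* We have $\varphi'\le0$ and $q^j[1]\ge-1$. Moreover, $\hat h\in[-26,0]$ vanishes unless $8<\hat q<9$. Thus $\psi^j\le260$, and the first claim follows from (9).

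Since $q[0]\ge-1$, the bound $\xi\ge10$ implies $q[1]\ge9$. A model built at such an iterate has the constant slope $-13$. While this model is in use, (9) yields $\xi^{j'}-10\ge a_0(\xi^{j'-1}-10)$. Hence $\xi\ge10$ up to and including the next linearization point, and induction gives the second claim. ∎

### B. Inner Convergence

We next show that ADMM is well behaved in the Euclidean norm. Define

$$
a_w\doteq\exp\Big(-\frac{\sigma}{(1+\varepsilon)\rho}\Big),\qquad\text{so that}\qquad a_0\ge e^{-\sigma/\rho}=a_w^{1+\varepsilon}. \tag{11}
$$

For a fixed state $x$, tildes denote deviations from $\bar p(x)$, and $e\doteq(\tilde z,\tilde\gamma/\rho)$. This is the error in which [1] measures ADMM contraction.

**Lemma 3 (Size-independent contraction).** The weight $\sigma$ can be chosen, depending only on $\varepsilon$ and $\Delta$, such that the following holds. If $\rho\ge1$, $x\in\mathbb B$, and $\hat q\le8$, then $\|e^j\|\le a_w\|e^{j-1}\|$, regardless of which inequalities are active. No factor below $a_0$ has this property. □

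*Proof.* Here $\psi^j=0$. Set $\vartheta\doteq\sigma/\rho$, $U\doteq\|e^j-e^{j-1}\|$, and $R\doteq\|\tilde z_{\mathrm R}^j\|$. We derive (a) an energy inequality and (b) an error bound, and then (c) combine them.

(a) This step is standard, cf. [15, App. A]. Subtract the stationarity conditions at $\bar p(x)$ from those at $y^j$ and multiply by $\tilde y^j$. The equality multipliers drop out. The inequality multipliers contribute a nonnegative term, by complementarity and feasibility of the solution. Moreover, $\tilde y^j=\tilde z^j+(\gamma^j-\gamma^{j-1})/\rho$, and all $z$-iterates are orthogonal to all $\gamma$-iterates. We obtain $\sigma R^2+\rho\,(e^j)^\top(e^j-e^{j-1})\le0$, that is,

$$
\|e^{j-1}\|^2-\|e^j\|^2\ge U^2+2\vartheta R^2. \tag{12}
$$

(b) We have $C\tilde y_{\mathrm N}^j=0$ and $E\tilde y^j_{\mathrm N}=E(\gamma^j-\gamma^{j-1})/\rho$. By (7), $\|\tilde z_{\mathrm N}^j\|\le\|\tilde y_{\mathrm N}^j\|\le LU$. Since $\|w\|\le13/10$, inequality (10) gives $\|\pi^j\|\le13(\sigma R+\rho U)$. Solving (8) for $J^\top(\tilde\nu^j,\tilde\lambda^j)$ and using (7) again yields $\|\tilde\gamma^j\|\le L(U+\rho U+\sigma R)$. None of these constants involves $\sigma$. Because $\rho\ge1$, there is thus an $L_0\ge1$, independent of $\sigma$, with

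$$
\|e^j\|^2\le L_0U^2+(1+L_0\vartheta^2)R^2. \tag{13}
$$

(c) Choose $\sigma\doteq\min\{1/(2L_0),\,2\varepsilon/5,\,1/26\}$. Then $2L_0\vartheta\le1$, and (12)–(13) imply

$$
2\vartheta\|e^j\|^2\le(1+\vartheta/2)\big(\|e^{j-1}\|^2-\|e^j\|^2\big).
$$

Therefore,

$$
\|e^j\|^2\le\Big(1-\frac{2\vartheta}{1+5\vartheta/2}\Big)\|e^{j-1}\|^2\le a_w^2\|e^{j-1}\|^2 .
$$

Finally, a small error in $z_{\mathrm R}$ in the direction $w$ activates no inequality and is multiplied by exactly $a_0$. ∎

By (11), the rate $\ln(1/a_w)$ is within a factor $1+\varepsilon$ of the best valid one.

### C. Inner Overshoot

Euclidean contraction does not prevent the error from concentrating in one subsystem. For $r>0$, define the state $x^r=(\zeta^r,0)$ by

$$
b_i=r\,\omega_i/\sqrt\Delta\quad\text{for all tree vertices } i \text{ of level } n-1,
$$

with all other components zero. These vertices satisfy $\omega_i^2\le\Delta$, so $\|x^r\|_\infty\le r$. For every $r$, the solution $\bar p(x^r)$ has $v\equiv0$, $z_{\mathrm R}=0$, and no active inequality.

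We will see that weighted averages of the ADMM iterates solve a problem in which consensus is only penalized. For $\beta\in(0,1)$, its Hessian is

$$
H_\beta\doteq H+\rho\beta M+\frac\rho\beta(I-M)\ \succeq\ (1+\rho\beta)I .
$$

As $\beta$ runs through $(0,1)$, the ratio $(1+\rho/\beta)/(1+\rho\beta)$ takes every value in $(1,\infty)$. For *every* $\rho>0$, we may thus fix $\beta$ such that this ratio equals $2g^2-1$.

**Lemma 4 (Focusing in the penalized problem).** The minimizer $y^\circ$ of $y^\top H_\beta y$ subject to $Cy=-G\zeta^r$ satisfies

$$
v_o^\circ[1]\ge\frac{r\,\Gamma}{8g\sqrt\Delta}. \qquad\square
$$

*Proof.* We reduce (a) the tree to a path and (b) the path to a scalar recursion, which we estimate in (c).

(a) Consider the same construction on a path with levels $0,\dots,n$, and mark its matrices by a prime. Define a map $T$ from path variables to network variables as follows. A predicted state of tree vertex $i$, or its copy, equals $\omega_i/\sqrt m$ times the corresponding path variable. Variables outside the tree are zero. Define $T_{\mathrm c}$ for the constraint rows in the same way.

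We have $\sum_jW_{ij}\omega_j=\omega_i$ for every parent $i$, and $W_{ij}\omega_i=\omega_j$ for each of its children $j$. Hence

$$
CT=T_{\mathrm c}C',\qquad C^\top T_{\mathrm c}=TC'^\top,\qquad H_\beta T=TH_\beta'.
$$

So $(T,T_{\mathrm c})$ maps KKT points to KKT points, and $T$ preserves the root values because $\omega_o=\sqrt m$. It remains to treat the path with the single nonzero datum $b_{n-1}[0]=-B$, where $B\doteq r\sqrt{m/\Delta}$.

(b) Divide the objective by $1+\rho\beta$. Uncoupled variables then have weight one, except for terminal states, whose weights are at least one. An original $y_1$ and its copy $y_2$ contribute

$$
\tfrac12(y_1+y_2)^2+\tfrac12(2g^2-1)(y_1-y_2)^2=y_1^2+y_2^2+(g^2-1)(y_1-y_2)^2 .
$$

The originals $s_d[0]$, $s_d[1]$, and $v_d[0]$ are fixed at zero on every level $d$, so a copy $y_2$ of any of them costs $(gy_2)^2$. Also, $v_n[1]=0$. For $d<n$, write $v_d\doteq v_d[1]$ and let $\hat v_d$ be the copy of $v_{d+1}[1]$. Use (3) to eliminate the other three copies held on level $d$. Together with $v_d[2]$, $b_d[1]$, and $b_d[2]$, they cost

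$$
v_d^2+\big(v_d[2]-\tfrac12v_d\big)^2+\kappa_vv_d[2]^2+\big(b_d[1]-\tfrac12b_d[0]\big)^2+b_d[1]^2+\kappa_b\big(\tfrac12b_d[1]+g(v_d-\hat v_d)\big)^2,
$$

where $\kappa_v,\kappa_b\ge1$. Minimizing over $v_d[2]$ and $b_d[1]$ leaves, up to a constant,

$$
\Big(1+\frac{\kappa_v}{4(1+\kappa_v)}\Big)v_d^2+\frac{8\kappa_b\,g^2}{8+\kappa_b}\Big(\hat v_d-v_d-\frac{b_d[0]}{8g}\Big)^2 .
$$

Set $(\eta_0,\dots,\eta_{2n})\doteq(v_0,\hat v_0,\dots,v_{n-1},\hat v_{n-1},0)$. The problem is now to minimize

$$
\sum_{k=0}^{2n-1}\Big(\alpha_k\eta_k^2+K_k(\eta_{k+1}-\eta_k+B_k)^2\Big).
$$

Here $1\le\alpha_k\le9/4$ and $K_k\ge g^2/2$, with $\alpha_{2n-1}=1$ and $K_{2n-1}=g^2-1$. The only nonzero offset is $B_{2n-2}=B/(8g)$.

(c) Let $F_k\doteq K_k(\eta_{k+1}-\eta_k+B_k)$ and $F_{-1}\doteq0$. Stationarity reads $F_k=F_{k-1}+\alpha_k\eta_k$. For $k\le2n-3$, we have $\eta_{k+1}=\eta_k+F_k/K_k$. Hence all $\eta_k$ and $F_k$ with $k\le2n-2$ are positive multiples of $\eta_0$. Stationarity at $k=2n-1$ gives $\eta_{2n-1}=-F_{2n-2}/g^2$, and so

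$$
\frac B{8g}=\eta_{2n-2}+\Big(\frac1{K_{2n-2}}+\frac1{g^2}\Big)F_{2n-2}.
$$

Thus $\eta_0>0$. With $Z_k\doteq\eta_k+F_k/g$ and $g\ge3$, it also follows that $B/(8g)\le Z_{2n-2}$. The recursion yields $Z_0\le e^{5/g}\eta_0$ and

$$
Z_{k+1}\le\Big(1+\frac9{4g}\Big)\Big(1+\frac2g\Big)Z_k\le e^{5/g}Z_k\qquad\text{for }k\le2n-3 .
$$

We conclude that $\eta_0\ge e^{-10n/g}B/(8g)$, which is the claim because $g=10/\varepsilon$. ∎

**Lemma 5 (Overshoot).** Let $\rho>0$ and $\delta\in(0,1]$. For all $k_{\max}$ and $l_{\max}$, every infinite run started at $(x^r,\bar p(x^r))$ satisfies

$$
X\doteq\sup_{j\ge0}\,(\xi^j+200)\ \ge\ \frac{\delta\,r\,\Gamma}{256\,g\sqrt\Delta}. \qquad\square
$$

*Proof.* We may assume $X<\infty$. We (a) bound the root variables, (b) average the iteration, and (c) compare the average with $y^\circ$.

(a) Since $\xi^0=0$, we have $X\ge200$, and Lemma 2 gives $\xi^j\ge-200$. Thus $|\xi^j|\le X$. Equation (6) can be written as

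$$
q(t+1)=\big(1-\tfrac{47}{52}\theta\big)q(t)+\theta\,\xi, \tag{14}
$$

where $\xi$ belongs to the last iterate at time $t$. It follows that $|q(t)|\le52X/47$ and $q^j[1]\le2X$. By (4),

$$
v_o^j[1]\le3X\quad\text{for all }j. \tag{15}
$$

Furthermore, (10) and Lemma 2 give

$$
\|\pi^j\|\le13\big(\sigma X+\rho(\xi^j-\xi^{j-1})\big), \tag{16}
$$

so $\pi^j$ is bounded.

(b) In this step, tildes denote deviations from $\bar p(x^r)$, and we drop the subscript $\mathrm N$. Since $A_1\zeta^r=0$, the plant obeys $\zeta(t)=2^{-\delta t}\zeta^r$. If iteration $j$ is executed at time $t_j\ge1$, then

$$
C\tilde y^j=-\chi^jG\zeta^r,\qquad \chi^j\doteq1-2^{-\delta t_j}\in[\delta/2,1].
$$

Together with (2) and (8), this defines a linear recursion for $(\tilde z^j,\tilde\gamma^j/\rho)$, driven by the bounded inputs $\chi^j$ and $\pi^j$. Without inputs, the recursion is nonexpansive by step (a) of Lemma 3, which is valid for every $\rho>0$. Hence $\tilde z^j$, $\tilde\gamma^j$, $\tilde y^j$, and $\tilde\nu^j$ grow at most linearly, and the weighted means

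$$
\langle a\rangle\doteq\beta\sum_{j\ge1}(1-\beta)^{j-1}a^j
$$

exist for all sequences $(a^j)$ under consideration.

If $a^0=0$, then the differences $a^j-a^{j-1}$ have mean $\beta\langle a\rangle$. The updates in (2) therefore give $\langle\tilde z\rangle=M\langle\tilde y\rangle$ and $\beta\langle\tilde\gamma\rangle=\rho(I-M)\langle\tilde y\rangle$. Averaging (8) yields

$$
H_\beta\langle\tilde y\rangle+C^\top\langle\tilde\nu\rangle+\langle\pi\rangle=0,\qquad C\langle\tilde y\rangle=-\langle\chi\rangle G\zeta^r. \tag{17}
$$

(c) Averaging (16) gives $\|\langle\pi\rangle\|\le13(\sigma X+\rho\beta\langle\xi\rangle)\le13(1+\rho\beta)X$. By (17), the difference $y'\doteq\langle\tilde y\rangle-\langle\chi\rangle y^\circ$ lies in $\ker C$ and satisfies $y'^\top H_\beta y'=-y'^\top\langle\pi\rangle$. As $H_\beta\succeq(1+\rho\beta)I$, we get $\|y'\|\le13X$. Now consider the component $v_o[1]$, which vanishes at $\bar p(x^r)$. Lemma 4 and (15) imply

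$$
\frac\delta2\cdot\frac{r\,\Gamma}{8g\sqrt\Delta}\le\langle\chi\rangle\,v_o^\circ[1]\le3X+13X. \qquad\blacksquare
$$

## V. Decentralized Real-Time Iterations

Combining the inner overshoot with the outer trapping gives the main result.

**Theorem 1 (Necessary inner iterations).** Consider the OCP of Section III and let $\bar c\doteq6\cdot10^5\sqrt\Delta/\varepsilon$. Let $\rho>0$, $\delta\in(0,1]$, $r>0$, and $k_{\max},l_{\max}\ge1$. If

$$
\delta\,r\,\Gamma\,a_0^{\,l_{\max}}>\bar c, \tag{18}
$$

then dRTI does not recover from radius $r$. More precisely, every infinite run started at $(x^r,\bar p(x^r))$ satisfies $\liminf_{t\to\infty}q(t)\ge9$. All subproblems along the run are feasible, and the run exists if $\rho>25\sigma$ or if $\hat h=0$ is used. □

*Proof.* We have $v_o(t)=0$ for all $t$. By (6), $q(t+1)$ is a convex combination of $q(t)$ and $q[1]\ge-1$. The measured state thus always satisfies (4), and the statements on feasibility and existence follow from Section IV-A.

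Since $\bar c>210\cdot256\,g\sqrt\Delta$, Lemma 5 and (18) provide an index $j$ with $a_0^{l_{\max}}(\xi^j+200)>210$. Let $j'$ be the first multiple of $l_{\max}$ with $j'\ge j$. The first part of Lemma 2 gives $\xi^{j'}>10$. By the second part, $q[1]\ge9$ at all later iterates. The claim follows from (6). ∎

The next result shows that the product in (18) is the relevant quantity.

**Theorem 2 (Sufficient inner iterations).** For the OCP of Section III, there exists $\underline c>0$, depending only on $\varepsilon$ and $\Delta$, such that the following holds. Let $\rho\ge1$, $\delta\in(0,1]$, and $k_{\max},l_{\max}\ge1$. If $r\le\underline c$ and

$$
\delta\,(1+r\sqrt S)\,a_w^{\,l_{\max}}\le\underline c\,(1-a_w), \tag{19}
$$

then dRTI recovers from radius $r$. □

*Proof.* Let $\underline c\le r_1$ and $\|x(0)\|_\infty\le r$. By Lemma 1, $\|\zeta(t)\|_\infty\le\min\{r_0,Lr\}$ and $\zeta(t)\to0$. Denote by $e(t)$ the error of the last iterate at time $t$ with respect to $\bar p(x(t))$. This iterate satisfies $|\xi|\le\|e(t)\|$, so (14) and the dynamics of $\zeta$ give

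$$
\|x(t+1)-x(t)\|\le L\delta\big(\|\zeta(t)\|+|q(t)|+\|e(t)\|\big).
$$

We show by induction that $|q(t)|\le r_0$ and $\|e(t)\|\le r_0/2$. Both hold at $t=0$. If they hold at time $t$, then (14) gives $|q(t+1)|\le r_0$, so $x(t+1)\in\mathbb B$. The first model at time $t+1$ is built at $\hat q\le2r_0\le8$. By Lemmas 1 and 3, the error after the first outer iteration is at most

$$
a_w\|e(t)\|+L\delta\,a_w^{l_{\max}}\big(\|\zeta(t)\|+|q(t)|+\|e(t)\|\big). \tag{20}
$$

Since $\|\zeta(t)\|\le Lr\sqrt S$, condition (19) bounds (20) by $a_wr_0/2+L\underline c(1-a_w)$. This is at most $r_0/2$ for small $\underline c$. The next model is then again built at $\hat q\le8$, and each further outer iteration reduces the error. Thus (20) also bounds $\|e(t+1)\|$, and the induction is complete.

Let $\bar e\doteq\limsup_t\|e(t)\|$. By (14), $\limsup_t|q(t)|\le52\bar e/47$. Passing to the limit in (20) gives $\bar e\le(a_w+L\underline c(1-a_w))\bar e$. If $L\underline c<1$, then $\bar e=0$, and hence $x(t)\to0$. ∎

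The two bounds meet on graphs of logarithmic radius. These include complete binary trees and bounded-degree expanders.

**Corollary 1 (Threshold on graphs of logarithmic radius).** Let $D>0$ and $\varepsilon'\in(0,1/2)$. Consider graphs with degrees at most $\Delta$ in which some vertex $o$ is within distance $D\ln S$ of all others. Apply the construction with $\varepsilon=\varepsilon'/(D+1)$ and with a level $n\ge1$ of maximal size. For any $k_{\max}$, which may depend on $S$, the following holds.

1. Fix $\rho\ge1$, $\delta\in(0,1]$, and $r\in(0,\underline c]$. For large $S$, dRTI does not recover from radius $r$ if
$$
l_{\max}\le\Big(\frac12-\varepsilon'\Big)\frac{\ln S}{\ln(1/a_w)} .
$$
It does recover if $l_{\max}\ge\frac12\ln S/\ln(1/a_w)+l_0$, where $l_0$ is independent of $S$.
2. Fix $\rho\ge1$ and $l_{\max}$. For large $S$, recovery requires $\delta r\le S^{-1/2+\varepsilon'}$. Conversely, there is a $c>0$, independent of $S$, such that $\delta,r\le c$ and $\delta r\le cS^{-1/2}$ imply recovery. □

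*Proof.* At most $D\ln S$ levels contain the $S-1$ vertices other than $o$. Hence $m\ge S/(2D\ln S)$ and

$$
\Gamma\ge S^{1/2-D\varepsilon}/\sqrt{2D\ln S}.
$$

Under the first bound on $l_{\max}$, (11) gives

$$
a_0^{l_{\max}}\ge S^{-(1+\varepsilon)(1/2-\varepsilon')}\ge S^{-1/2+D\varepsilon+\varepsilon/2}.
$$

Thus $\Gamma a_0^{l_{\max}}\to\infty$, and Theorem 1 applies. Likewise, $\Gamma S^{-1/2+\varepsilon'}\to\infty$, which proves necessity in the second claim. Both sufficiency statements follow from (19). ∎

**Remark 1 (Relation to [1]).** Theorem 1 does not contradict [1, Thm. 2]. The state $x^r$ has Euclidean norm $r\sqrt{m/\Delta}$ and leaves every fixed sublevel set as $m$ grows. What fails is the extension from such a set to the box $\mathbb B$, or to any smaller box of fixed radius, although the solution is uniformly regular there. By Corollary 1, the exponent in the per-subsystem tolerance $S^{-1/2}$ of a Euclidean ball cannot be improved in general for fixed $\rho$, $\delta$, and $l_{\max}$. □

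**Remark 2 (Inner versus outer iterations).** In our example, one SQP step with $O(\log S)$ ADMM iterations per sample succeeds. Arbitrarily many SQP steps with a bounded inner loop fail, however much communication they use.

If $\varphi$ is removed, the problem is linear-quadratic and only the product $k_{\max}l_{\max}$ matters. Lemma 5 and the first part of Lemma 2 remain valid. The applied input equals the optimal feedback $-21q/104$ of the unconstrained problem plus $\xi/2$. The supremum of this deviation is therefore at least

$$
\frac{\delta\, r\,\Gamma\, a_0^{k_{\max}l_{\max}}}{512\,g\sqrt\Delta}-100 .
$$

Thus, the overshoot is already present in the convex case. The non-convex term makes its effect permanent. □

**Remark 3 (Chains and grids).** On graphs of subexponential growth, $\Gamma$ is bounded for each fixed $\varepsilon$, and Theorem 1 forces no growth of $l_{\max}$. This is consistent with the simulations on chains in [1] and on grids in [4]. It also shows that such benchmarks cannot establish scalability on trees. □

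**Remark 4 (Scope).** The example is a worst-case construction. Its constants are large and not optimized, so the result is asymptotic in $S$. Theorem 2 concerns this family only. For $\delta<1$, the OCP discretization is held fixed. Theorem 1 covers every $\rho>0$, but it gives $l_{\max}=\Omega(\log S)$ only if $\rho$ stays bounded away from zero. For bounded $l_{\max}$ and fixed $\delta$ and $r$, it forces $\rho$ to decay polynomially in $S$ on the graphs of Corollary 1. We do not know whether such a choice restores recovery. □

## VI. Conclusion

Uniform regularity, local dependence of the solution on the data, and a size-independent ADMM contraction factor do not suffice to make decentralized RTI scalable. On bounded-degree graphs of logarithmic radius, our problems need about $\frac12\ln S/\ln(1/a_w)$ inner iterations per SQP step to retain a fixed tolerance per subsystem, for fixed $\delta$ and $\rho\ge1$. Additional outer iterations do not reduce this number. It remains open whether safeguards on the outer step, such as local trust regions, can remove the logarithm.

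## Appendix: Proof of Lemma 1

(a) *Solution on the box.* The equalities determine $z_{\mathrm N}=J^{-1}(G\zeta,0)$. By (7), we can choose $r_0\le1/4$ such that $|v_o[\tau]|\le1/4$ for all $\tau$ and all $x\in\mathbb B$. The minimizer of $\|z_{\mathrm R}\|^2$ subject to the root equalities is given by $q[1]=5q/52$ and $q[2]=q[1]/10$. Its components are at most $1/4$ in modulus. It therefore satisfies (4) strictly, and its cost is below $\sigma$.

The cost of $z_{\mathrm R}$ equals $\sigma\|z_{\mathrm R}\|^2/2$ if $q[1]\le8$, and it is at least $39\sigma/2$ otherwise, by (5). The above point is thus the unique global minimizer. There, the Hessian $\operatorname{diag}(H,\sigma I)$ is positive definite and the equality Jacobian has full row rank. The network multipliers equal $-J^{-\top}Hz_{\mathrm N}$, and the remaining equality multipliers are fixed multiples of $q$. Claim 1 follows from (7) and the finite expansion $(I-J_1)^{-1}=I+J_1+\dots+J_1^4$, since $J_1$ only couples neighbors.

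(b) *Value function.* Let $\Theta\doteq\operatorname{diag}(\Lambda^2I,\Lambda I,I)$. On $\mathbb B$, the function $V$ is the sum of a positive multiple of $q^2$ and

$$
V_{\mathrm N}(\zeta)=\tfrac12\big(\zeta^\top Q\zeta+\zeta^\top A^\top QA\zeta+P\|\Theta A^2\zeta\|^2\big),
$$

where $Q$ is diagonal with entries in $\{1,2\}$. We have $\Theta A_1\Theta^{-1}=A_1/\Lambda$, whose norm is at most $4g/\Lambda=1/10$. Since $A$ commutes with $A_{\mathrm c}$, the plant satisfies

$$
\frac{\mathrm d}{\mathrm dt}\|\Theta A^2\zeta\|^2\le-2\big(\ln2-\tfrac1{10}-\tfrac1{200}\big)\|\Theta A^2\zeta\|^2\le-\frac{\|\zeta\|^2}{\|A^{-2}\|^2}.
$$

The norms of $A$, $A^{-1}$, and $A_{\mathrm c}$ are bounded in terms of $g$. We can therefore fix $P\ge1$, depending only on $g$, such that $\dot V_{\mathrm N}\le-\|\zeta\|^2\le-V_{\mathrm N}/L$. Under the optimal feedback, (14) holds with $\xi=0$. Hence, the quadratic form that represents $V$ on $\mathbb B$ decreases by at least $\delta\|x\|^2/L$ per sample.

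By (5), both this form and $V$ are at least $3\sigma\|x\|^2/32$ wherever they are defined. Their sublevel sets for the value $3\sigma r_0^2/128$ thus lie in the Euclidean ball of radius $r_0/2$ and coincide. The $r_0/2$-neighborhood of this set lies in $\mathbb B$, where $\sqrt V$ is a norm bounded by $L\|x\|$. The dynamics are linear and all problem functions are smooth. Together with (a), this proves Claim 2.

(c) *Centralized RTI.* Since $A_1^3=0$ and $\|A_1\|_\infty\le L$, we have $\|e^{tA_{\mathrm c}}\|_\infty\le L(1+t^2)2^{-t}$ for all $t\ge0$. Set $r_1\doteq r_0/\sup_{t\ge0}\|e^{tA_{\mathrm c}}\|_\infty$, which gives the claims on $\zeta$. For $x\in\mathbb B$, an SQP subproblem built at a point with $q[0],q[1]\le8$ has the solution $\bar p(x)$. By induction, centralized RTI started from $\|x(0)\|_\infty\le r_1$ stays in $\mathbb B$ and applies the optimal feedback. Then $q(t)\to0$ by (14), which proves Claim 3. ∎
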